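# Label Differential Privacy with an Unknown Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized response on bins is the optimal $\varepsilon$-differentially private (DP) label randomizer for regression when the label prior is known. When it is unknown, existing algorithms set aside privacy budget or data to estimate it, and the best known excess loss on $n$ labels is $O(n^{-1/2})$. We show that nothing needs to be set aside. We give an $\varepsilon$-DP algorithm that chooses its bins from the exact label histogram and, on typical inputs, still randomizes every label with the full budget. For any $\gamma>0$, it can achieve excess loss $o((\log n)^{3+\gamma}/n)$ at almost every prior. For the squared and Poisson log losses, no fixed split of the budget can beat $n^{-2/3}$. For these losses, the exponent $3$ is also sharp among all DP algorithms: we characterize the attainable rates by the convergence of a series.

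## 1 Introduction

Label DP protects the labels of a training set whose features are public. In the feature-oblivious setting of Ghazi et al. (2023), a *labels party* holds $y_1,\dots,y_n$ and sends one DP message, typically a list of noisy labels, to the party that trains the model. They proved that, for a known prior $P$, the loss between noisy and true labels is minimized by *randomized response on bins* (RR-on-Bins).

For an unknown prior, they use a two-step algorithm. It spends $\varepsilon_1$ on a noisy histogram and $\varepsilon-\varepsilon_1$ on the labels, and its excess loss is $O(n^{-1/2})$. Such a split looks unavoidable. RR-on-Bins meets its privacy constraints with equality, so there seems to be no room for the bins to depend on the data. We ask:

> *Must the labels party spend privacy budget to learn the prior? What does not knowing the prior cost?*

**Our Contributions.** We answer both questions for every fixed finite label set and every fixed $\varepsilon$.

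First, we give an algorithm, *Randomize-then-Test*, that chooses the bins non-privately and runs RR-on-Bins at the full budget. A test then decides whether to keep the result. The algorithm is exactly $\varepsilon$-DP, and the test passes with high probability whenever the choice of bins is stable under changing $O(\sqrt{n\log n})$ labels (Theorem 6).

Second, we determine the resulting cost. Consider the squared or Poisson log loss, with at least three labels. A non-increasing rate $r_n$ is attainable as the excess loss at almost every prior if and only if

$$\Sigma(r):=\sum_{n\ge2}\sqrt{\frac{\ln n}{n^3\,r_n}}<\infty \tag{1}$$

(Theorems 7 and 9). Thus $(\log n)^{3.01}/n$ is attainable and $(\log n)^3/n$ is not. The upper bound holds for every bounded loss in the class of Ghazi et al. The lower bound holds for all DP algorithms, even with $\delta=1/n$. It applies at almost every *merging* prior, meaning one whose optimal mechanism puts two labels in the same bin.

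Table 1 includes our other results. The previous bound was $O(n^{-1/2})$ in every row.

| Loss | Priors | Best two-step algorithm | General $\varepsilon$-DP algorithms |
|---|---|---|---|
| squared, Poisson | almost every merging prior | $n^{-2/3}$ | threshold at $(\log n)^3/n$ |
| squared, Poisson | almost every other prior | $n^{-2/3}$ | $1/n$ |
| squared, Poisson | uniformly near a typical merging prior | $n^{-2/3}$ | $n^{-2/3}$ |
| absolute | off finitely many hyperplanes | not studied | at most $e^{-\Omega(\sqrt n)}$ |

*Table 1: Excess loss due to an unknown prior. The first three rows are tight.*

**Organization.** Section 2 sets up the problem. Section 3 presents the algorithm and Section 4 the lower bounds. Sections 5 and 6 discuss earlier work and open questions. Complete proofs are in the Appendix.

## 2 Preliminaries

Fix $\varepsilon>0$ and a set $\mathcal Y\subset\mathbb R$ of $k\ge2$ labels. Let $I=[\min\mathcal Y,\max\mathcal Y]$, and let $\Delta$ be the simplex of priors $P=(p_y)_{y\in\mathcal Y}$. "Almost every" refers to Lebesgue measure on $\Delta$. We write $\hat P$ for the empirical distribution of a dataset $\mathbf y\in\mathcal Y^n$. Constants may depend on $\mathcal Y$, $\varepsilon$ and the loss, and also on $P$ in statements about a fixed prior.

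**Definition 1** (DP; Dwork et al., 2006a,b)**.** Datasets are *adjacent* if they differ in one label. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(\mathbf y)\in E]\le e^\varepsilon\Pr[M(\mathbf y')\in E]+\delta$ for all adjacent $\mathbf y,\mathbf y'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

**Assumption 2.** The loss $\ell:I\times I\to[0,B]$ is continuous in its first argument, the prediction. It does not decrease when either argument moves away from the other.

Restricting predictions to $I$ costs nothing, since clipping cannot increase such a loss. We call two losses *smooth*:

- the squared loss $\frac12(z-y)^2$;
- for $\min\mathcal Y>0$, the Poisson log loss $z-y\ln z+(y\ln y-y)$.

The term in parentheses does not affect excess loss.

A *local randomizer* $K$ maps one label to a random point of $I$. Its *loss vector* is $v_K(y)=\mathbb E\,\ell(K(y),y)$. Let

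$$V(P)=V_\varepsilon(P)=\inf_{K\ \varepsilon\text{-DP}}\langle v_K,P\rangle .$$

This is a concave function of $P$.

A *binning* $\Phi$ partitions $\mathcal Y$ into $d$ nonempty bins and gives each bin a value in $I$. On input $y$, the randomizer $\mathsf{RR}^\Phi_\varepsilon$ draws the bin containing $y$ with probability $q=e^\varepsilon/(e^\varepsilon+d-1)$, and each other bin with probability $e^{-\varepsilon}q$. It returns the value of the bin drawn.

**Theorem 3** (Ghazi et al., 2023, Theorem 5)**.** *Under Assumption 2, for every $P\in\Delta$, some $\mathsf{RR}^\Phi_\varepsilon$ attains $V(P)$.*

We call such a binning *optimal* for $P$. Their dynamic program computes one. The prior $P$ is *merging* if some optimal binning has fewer than $k$ bins. For a smooth loss and $k\ge3$, the merging priors have positive measure (Lemma 13). For the squared loss, every prior is merging once $k\ge(e^{2\varepsilon}+3)/2$ (Kumar and Kargaran, 2026, Lemma 1).

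**Definition 4** (Regret)**.** A *label randomizer* $M$ is a sequence of randomized maps $M_n:\mathcal Y^n\to I^n$. For $\mathbf y\sim P^n$ and $\hat{\mathbf y}\sim M_n(\mathbf y)$, its regret is

$$\mathrm{Reg}_n(P)=\mathbb E\Big[\frac1n\sum_{i=1}^n\ell(\hat y_i,y_i)\Big]-V(P).$$

Each $\hat y_i$ may depend on the whole dataset. The regret of an $\varepsilon$-DP label randomizer is still non-negative, because $y_i\mapsto\hat y_i$ is an $\varepsilon$-DP local randomizer once the other labels are fixed. Ghazi et al. (2023, Theorem 7) evaluate their chosen randomizer on a fresh label. Their $O(n^{-1/2})$ bound also holds for the regret (Appendix D.2).

## 3 Choosing the Bins Without Splitting the Budget

### 3.1 Randomize-then-Test

Let $\lambda\ge1$ and $\eta=\sqrt{\lambda/n}$, and assume $\eta\le\min(\varepsilon,1)/3$. Let $(\Phi_\sigma)$ be a countable family of binnings. Write $q_\sigma$ for the value of $q$ associated with $\Phi_\sigma$.

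**Definition 5** (Selector)**.** A *selector* consists of a deterministic index $\sigma(\mathbf y)$, a *margin* $m(\mathbf y)\ge0$, and an $\eta$-DP distribution $\pi(\cdot\mid\mathbf y)$ on indices. For all adjacent $\mathbf y,\mathbf y'$, we require:

- (S1) $|m(\mathbf y)-m(\mathbf y')|\le1$.
- (S2) If $\sigma(\mathbf y)\ne\sigma(\mathbf y')$, then $m(\mathbf y)\le1$.
- (S3) $\pi(\sigma(\mathbf y)\mid\mathbf y)\ge ne^{-\lambda}$.

> **Algorithm 1** Randomize-then-Test.
>
> **Input:** Labels $\mathbf y\in\mathcal Y^n$.
>
> 1. Set $\sigma\leftarrow\sigma(\mathbf y)$. For each $i$, draw a bin $S_i$ using $\mathsf{RR}^{\Phi_\sigma}_\varepsilon(y_i)$.
> 2. Set $D\leftarrow|\{i:y_i\in S_i\}|-nq_\sigma$.
> 3. If $m(\mathbf y)+\mathrm{Lap}(1/\eta)\le2\eta n+2D$, *reject*: draw $\sigma\sim\pi(\cdot\mid\mathbf y)$, and redraw each $S_i$ using $\mathsf{RR}^{\Phi_\sigma}_{\varepsilon-2\eta}(y_i)$.
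> 4. **Return** the values of $S_1,\dots,S_n$ under $\Phi_\sigma$.

The algorithm does not reveal whether it rejected.

**Theorem 6.** *For any selector, Algorithm 1 is $\varepsilon$-DP, even if it also releases $\sigma,S_1,\dots,S_n$. It rejects with probability at most $\exp(5\lambda/2-\eta\,m(\mathbf y))$.*

*Proof Sketch.* For a fixed output, changing a label raises the likelihood of the first draw by $e^\varepsilon$ only if it raises $D$ by one. In that case the test becomes harder to pass, whatever happens to the margin. The test therefore *reduces* the privacy loss precisely when randomized response has none to spare.

The penalty $2D$ is cheap, since $D$ is typically $O(\sqrt n)$. Where the choice $\sigma(\mathbf y)$ changes, the first draw is hidden by the second, output by output. See Appendix A. ∎

### 3.2 Regret Guarantees

We choose the bins by rounding $\hat P$ to a grid of width $w\ge\eta$. For $\sigma\in\mathbb Z^k$, let $P_\sigma$ be the Euclidean projection onto $\Delta$ of the center of the cube $w(\sigma+[0,1)^k)$. Let $\Phi_\sigma$ be a fixed optimal binning for $P_\sigma$. The *grid selector* uses

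$$\lambda=\ln n+k\ln4,\qquad\sigma(\mathbf y)=\lfloor\hat P/w\rfloor,\qquad m(\mathbf y)=n\min_y\operatorname{dist}(\hat p_y,w\mathbb Z).$$

Its distribution $\pi$ adds independent $\mathrm{Lap}(2/(\eta n))$ noise to each coordinate of $\hat P$ before rounding. A run of Algorithm 1 computes at most two optimal binnings.

**Theorem 7.** *Let $\ell$ satisfy Assumption 2, and let $r_n>0$ be non-increasing with $\Sigma(r)<\infty$. For suitable widths $w$, Algorithm 1 with the grid selector satisfies*

$$\mathrm{Reg}_n(P)=o(r_n)\ \text{ for almost every }P,\qquad\sup_P\mathrm{Reg}_n(P)=O\big((\log n)^{5/2}/\sqrt n\big).$$

*Proof Sketch.* The test passes when $P$ is at distance about $\rho=\sqrt{(\log n)/n}$ or more from the grid. The regret is then $O(w^2)$, because a concave function has a second-order expansion almost everywhere. An $O(\rho/w)$ fraction of priors is too close to the grid. We change the grid only when $n$ doubles, so these fractions are summable for $w=\rho(\log n)^{1+\gamma}$. See Appendix B. ∎

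In two cases the regret is smaller still.

**Theorem 8.**

*(a) For the absolute loss, Algorithm 1 with a suitable selector has regret $e^{-\Omega(\sqrt n)}$ at every prior outside finitely many hyperplanes of $\Delta$.*

*(b) For a smooth loss, a post-processing of the algorithm in Theorem 7 keeps its almost-everywhere guarantee and has regret $O(1/n)$ at almost every non-merging prior. No $\varepsilon$-DP label randomizer has regret $o(1/n)$ on a set of positive measure.*

## 4 Lower Bounds

Throughout this section the loss is smooth.

### 4.1 The Series Condition Is Necessary

**Theorem 9.** *Let $r_n>0$ be non-increasing with $\Sigma(r)=\infty$. If each $M_n$ is $(\varepsilon,1/n)$-DP, then*

$$\limsup_{n\to\infty}\mathrm{Reg}_n(P)/r_n=\infty\quad\text{for almost every merging prior }P.$$

*Proof Sketch.* Let labels $a,b$ share a bin. A nearly optimal mechanism must treat them almost identically. However, the optimal bin values depend on $p_a-p_b$. To follow these values with regret $r$, the mechanism must be noticeably sensitive to $a$ versus $b$ at some prior in every interval of length about $\sqrt r$.

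That sensitivity forces large regret. It also persists over a distance of order $\sqrt{(\log n)/n}$, since nearby priors produce similar datasets. So every mechanism has a pattern of bad priors like that of a grid. When (1) diverges, almost every prior is bad infinitely often. See Appendix D.1. ∎

### 4.2 Two-Step Algorithms and Uniform Guarantees

A *two-step algorithm* fixes $\varepsilon_1=\varepsilon_1(n)\in[0,\varepsilon]$. It uses any $\varepsilon_1$-DP procedure to choose any $(\varepsilon-\varepsilon_1)$-DP local randomizer, which it applies independently to every label.

**Theorem 10.** *Every two-step algorithm has $\limsup_n n^{2/3}\mathrm{Reg}_n(P)>0$ for almost every $P$. The algorithm of Ghazi et al. (2023), run with $\varepsilon_1=n^{-2/3}$, has regret $O(n^{-2/3})$ uniformly on a neighborhood of almost every prior.*

Beating $n^{-2/3}$ at typical merging priors forces larger regret at other priors. In particular, the worst-case bound of Theorem 7 is tight up to logarithmic factors when $r_n=\mathrm{polylog}(n)/n$.

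**Theorem 11.**

*(a) For almost every merging prior and every sufficiently small neighborhood $U$ of it,*
$$\inf_{M_n\ \varepsilon\text{-DP}}\ \sup_{P\in U}\mathrm{Reg}_n(P)=\Theta(n^{-2/3}).$$

*(b) Let $0<r_n\to0$. If an $\varepsilon$-DP label randomizer has regret $O(r_n)$ on a positive-measure set of merging priors, then $\sup_P\mathrm{Reg}_n(P)=\Omega(1/(n\sqrt{r_n}))$.*

## 5 Related Work

The closest result is Theorem 7 of Ghazi et al. (2023). Badanidiyuru et al. (2023) and Liu and Huang (2026) also split the budget to estimate a prior, while Liu and Ding (2026) split the sample. For classification, Ghazi et al. (2021) learn priors from earlier stages of training.

Kumar and Kargaran (2026) study privately learning a local randomizer when training records and new inputs have separate budgets. For fixed parameters with local budget at most $\ln 4$, their minimax rate is $n^{-1/2}$. In our problem one budget must cover both uses of the same label, and this is the source of the rates $n^{-2/3}$ and $(\log n)^3/n$.

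Testing a noisy distance to instability comes from propose-test-release (Dwork and Lei, 2009; Thakurta and Smith, 2013). There the test consumes budget and the guarantee is approximate DP. Lin et al. (2025) give a pure version. General methods for extending private algorithms (Borgs et al., 2018) and selecting among them (Liu and Talwar, 2019) lose a constant factor in $\varepsilon$, which here would mean non-vanishing regret. The new element in Algorithm 1 is that the test depends on the randomness of the release in a way that cancels its privacy cost.

Our lower bounds use the staircase linear program of Kairouz et al. (2016). Asking for the cost of universality at almost every source follows Rissanen (1984). Condition (1) has the form of Khintchine's (1924) criterion in Diophantine approximation, and the last step of its proof is the second-moment argument of Chung and Erdős (1952). Theorem 11(b) is a superefficiency trade-off. Duchi and Ruan (2018) prove trade-offs of this kind for locally private estimation.

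## 6 Conclusions and Future Directions

At almost every prior, the labels party can learn its bins without giving up any budget on all but an $O(1/n)$ fraction of runs. For the squared and Poisson log losses, condition (1) describes exactly what the unknown prior still costs.

Our results are asymptotic for a fixed label set. They concern the loss of the noisy labels rather than that of a trained model, and we have not run experiments. The grid selector needs $n$ to be large relative to $k$, so the optimal dependence on $k$ is a natural next question. Continuous label sets also remain open.

## A Privacy of Randomize-then-Test

*Proof of Theorem 6.* Let $F$ be the distribution function of $\mathrm{Lap}(1)$. It is increasing, $\ln F$ is $1$-Lipschitz, $F(x)\le e^x$, and $1-F(x)=F(-x)$.

Fix an output $o=(\sigma,S_1,\dots,S_n)$, where $\Phi_\sigma$ has $d$ bins. Put $A=|\{i:y_i\in S_i\}|$ and $D=A-nq_\sigma$. Applied to every label, $\mathsf{RR}^{\Phi_\sigma}_\alpha$ draws these bins with probability

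$$K_\alpha(o\mid\mathbf y)=e^{\alpha A}/(e^\alpha+d-1)^n .$$

The probability of $o$ is $Q_1+Q_2$, where

$$Q_1=\mathbb 1[\sigma=\sigma(\mathbf y)]\,K_\varepsilon(o\mid\mathbf y)\,F\big(\eta m(\mathbf y)-2\lambda-2\eta D\big),$$

$$Q_2=\mathrm{rej}(\mathbf y)\,\pi(\sigma\mid\mathbf y)\,K_{\varepsilon-2\eta}(o\mid\mathbf y).$$

Here the rejection probability is

$$\mathrm{rej}(\mathbf y)=\mathbb E\,F\big(2\lambda+2\eta D^*-\eta m(\mathbf y)\big),$$

where $D^*$ is a centered $\mathrm{Bin}(n,q_{\sigma(\mathbf y)})$ variable. The law of $D^*$ depends on $\mathbf y$ only through $\sigma(\mathbf y)$. Hoeffding's lemma gives $\mathbb Ee^{\pm2\eta D^*}\le e^{\lambda/2}$. Together with $F(x)\le e^x$, this proves the bound on $\mathrm{rej}(\mathbf y)$.

Now let $\mathbf y,\mathbf y'$ be adjacent.

**Case 1: $\sigma(\mathbf y)=\sigma(\mathbf y')$.** By (S1), $\mathrm{rej}$ changes by a factor of at most $e^\eta$. The other two factors of $Q_2$ change by at most $e^\eta$ and $e^{\varepsilon-2\eta}$. So $Q_2$ changes by a factor of at most $e^\varepsilon$.

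For $Q_1$, assume the indicator is one, since otherwise $Q_1$ vanishes on both datasets.

- If $A$ is unchanged, then $Q_1$ changes by a factor of at most $e^\eta$.
- If $A$ rises by one, then $K_\varepsilon$ is multiplied by $e^\varepsilon$, and the argument of $F$ falls by an amount in $[\eta,3\eta]$. So $Q_1$ is multiplied by a number in $[e^{\varepsilon-3\eta},e^\varepsilon]\subseteq[1,e^\varepsilon]$.
- If $A$ falls by one, exchange the two datasets.

**Case 2: $\sigma(\mathbf y)\ne\sigma(\mathbf y')$.** By (S2), both margins are at most one. For $\sigma=\sigma(\mathbf y)$ we have

$$K_\varepsilon\, e^{-2\eta D}=\mathbb E[e^{-2\eta D^*}]\,K_{\varepsilon-2\eta},$$

because both sides are proportional to $e^{(\varepsilon-2\eta)A}$ and have the same sum over $S_1,\dots,S_n$. Using $\eta\le\lambda/2$ and (S3), we get for every $o$ that

$$Q_1\le\mathbb 1[\sigma=\sigma(\mathbf y)]\,e^{\eta-3\lambda/2}K_{\varepsilon-2\eta}\le\tfrac1n\,\pi K_{\varepsilon-2\eta}.$$

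Summing over $o$ gives $\mathrm{rej}(\mathbf y)\ge1-1/n$. Hence, on both datasets, $Q_1+Q_2$ lies between $1-1/n$ and $1+1/n$ times $\pi K_{\varepsilon-2\eta}$. The distribution $\pi K_{\varepsilon-2\eta}$ is $(\varepsilon-\eta)$-DP. Since $n\ge9$, the remaining privacy loss is at most $\ln\frac{n+1}{n-1}\le3/n\le3\eta^2\le\eta$. ∎

## B Regret Upper Bounds

For the finitely many $n$ at which a condition on the parameters fails, we output a constant.

### B.1 Proof of Theorem 7

We use three elementary facts.

First, lowering the budget of $\mathsf{RR}^\Phi$ by $t$ changes its output law by $O(t)$ in total variation (TV).

Second, let $K$ be optimal for $P'$ and $K^*$ for $P$. Then

$$\langle v_K,P\rangle-V(P)\le\langle v_K-v_{K^*},P-P'\rangle\le B\|P-P'\|_1. \tag{2}$$

Third, let $K$ be $\varepsilon$-DP with $\langle v_K,P'\rangle\le V(P')+\xi$, and suppose $2P'-P\in\Delta$. Writing $P=2P'-(2P'-P)$ gives

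$$\langle v_K,P\rangle-V(P)\le2\xi+2V(P')-V(P)-V(2P'-P). \tag{3}$$

By Alexandrov's (1939) theorem, the concave function $V$ has a second-order Taylor expansion at almost every interior $P$. At such $P$, the right side of (3) is $2\xi+O(\|P'-P\|^2)$ as $P'\to P$.

**The grid selector is a selector.** Changing one label moves each $\hat p_y$ by at most $1/n$. This gives (S1) and (S2). It moves $\hat P$ by at most $2/n$ in $\ell_1$, so $\pi$ is $\eta$-DP.

A $\mathrm{Lap}(b)$ variable lies in any length-$w$ interval containing $0$ with probability at least $(1-e^{-w/b})/2$. Here $w/b=w\eta n/2\ge\lambda/2\ge1$. Therefore $\pi(\sigma(\mathbf y)\mid\mathbf y)\ge4^{-k}=ne^{-\lambda}$, which is (S3).

**Choice of widths.** Let $\rho_j=\sqrt{j2^{-j}}$. Grouping (1) into dyadic blocks and using monotonicity shows that

$$\Sigma(r)<\infty\iff\sum_j\rho_j/\sqrt{r_{2^j}}<\infty. \tag{4}$$

Choose $\gamma_j\to0$ so slowly that $\sum_j\rho_j/(\gamma_j\sqrt{r_{2^j}})$ still converges. For $2^{j-1}<n\le2^j$, use

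$$w_j=\min\big(\gamma_j\sqrt{r_{2^j}},\ j^2\rho_j\big).$$

Then $\sum_j\rho_j/w_j<\infty$ and $w_j^2=o(r_n)$. Also $\eta=\Theta(\rho_j)=o(w_j)$.

**Almost every prior.** The priors with a coordinate within $C\rho_j$ of $w_j\mathbb Z$ have measure $O(\rho_j/w_j)$, for any constant $C$. By Borel–Cantelli, almost every $P$ has all coordinates at distance at least $5\eta$ from the grid for all large $n$. Fix such a $P$ at which $V$ has a second-order expansion.

By Hoeffding's inequality, $\|\hat P-P\|_\infty\le\eta$ except with probability $2ke^{-2\lambda}$. On this event, $\sigma(\mathbf y)$ equals $\sigma^*:=\lfloor P/w_j\rfloor$, and $m(\mathbf y)\ge4\eta n$. Theorem 6 then bounds the rejection probability by $e^{-3\lambda/2}$.

So Algorithm 1 can be coupled to agree, with probability $1-O(1/n)$, with the *ideal run* that applies $\mathsf{RR}_\varepsilon^{\Phi_{\sigma^*}}$ to every label. Since $\|P_{\sigma^*}-P\|=O(w_j)$, inequality (3) gives

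$$\mathrm{Reg}_n(P)=O(w_j^2+1/n)=o(r_n).$$

**Every prior.** Condition on $\mathbf y$, and generate both draws in advance. Let $L_1,L_2$ be their average losses. Each draw uses a binning optimal for a prior at expected distance $O(w_j+1/(\eta n))=O(w_j)$ from $\hat P$. By (2) and the first fact, both $\mathbb EL_1$ and $\mathbb EL_2$ are at most $V(\hat P)+O(w_j)$.

The test is independent of $L_2$. The covariance of its indicator with $L_1$ is $O(n^{-1/2})$, since $\operatorname{Var}L_1\le B^2/n$. The expected loss given $\mathbf y$ is thus at most $V(\hat P)+O(w_j)$. Finally, $\mathbb EV(\hat P)\le V(P)$ by concavity, and $w_j\le j^2\rho_j$. ∎

### B.2 Proof of Theorem 8(a)

For a fixed partition, the best value of each bin minimizes a weighted sum of absolute differences, so it can be taken in $\mathcal Y$. Thus $V(P)=\min_\sigma\langle v_\sigma,P\rangle$ over the finitely many binnings with values in $\mathcal Y$. Keep one binning for each of the $N$ distinct loss vectors $v_\sigma$.

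Each score $n\langle v_\sigma,\hat P\rangle$ has sensitivity at most $B$. Let $\sigma(\mathbf y)$ minimize the score, and let $m(\mathbf y)$ be the gap between the two smallest scores divided by $2B$. Then (S1) and (S2) hold. Let $\pi$ be the $\eta$-DP exponential mechanism (McSherry and Talwar, 2007). It gives the minimizer probability at least $1/N$, so (S3) holds with $\lambda=\ln(nN)$.

Suppose $\langle v_\sigma-v_{\sigma'},P\rangle\ne0$ for all $\sigma\ne\sigma'$. With probability $1-e^{-\Omega(n)}$, the index $\sigma(\mathbf y)$ is the unique optimal one for $P$, and $m(\mathbf y)=\Omega(n)$. By Theorem 6, the algorithm can be coupled with the optimal local randomizer so that they agree except with probability $e^{-\Omega(\sqrt n)}$. ∎

## C Structure of Nearly Optimal Randomizers

From now on the loss is smooth. We can write $\ell(z,y)=\varphi(y)-\varphi(z)-\varphi'(z)(y-z)$, with $\varphi(z)=z^2/2$ or $z\ln z$. Hence $\ell(z,z')=\Theta((z-z')^2)$ on $I$, and every random label $Y$ satisfies

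$$\mathbb E\,\ell(z,Y)=\mathbb E\,\ell(\mathbb EY,Y)+\ell(z,\mathbb EY). \tag{5}$$

Let $V_0(P)$ be the loss of the best constant prediction. Unless $P$ is a point mass, $V(P)<V_0(P)$. Indeed, binary randomized response on a threshold that splits the support makes the posterior mean non-constant.

### C.1 Regular Priors

For each proper subset $S\subsetneq\mathcal Y$, including $\emptyset$, put $\omega_S(y)=e^{\varepsilon\mathbb 1[y\in S]}$. Define the polytope

$$\Pi=\Big\{x\ge0:\ \sum_Sx_S\,\omega_S(y)=1\text{ for all }y\Big\}.$$

As in Kairouz et al. (2016), every $\varepsilon$-DP channel from $\mathcal Y$ to a measurable space has the form

$$K(\cdot\mid y)=\sum_Sx_S\,\omega_S(y)\,\nu_S, \tag{6}$$

with $x\in\Pi$ and probability measures $\nu_S$. To see this, write its densities as $f_y=f_{\min}\cdot(1+(e^\varepsilon-1)u_y)$, where $f_{\min}=\min_yf_y$ and $u_y\in[0,1]$. Then $f_y=\int_0^1f_{\min}\,\omega_{\{y':u_{y'}>t\}}(y)\,dt$, and grouping equal sets gives (6).

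Define

$$W_S=\sum_yp_y\omega_S(y),\qquad N_S=\sum_yp_y\omega_S(y)\,y,\qquad z_S=N_S/W_S,$$

$$g_S(P)=\sum_yp_y\omega_S(y)\varphi(y)-W_S\,\varphi(z_S),\qquad g_x=\sum_Sx_Sg_S.$$

By (5), a prediction $\hat z\in I$ computed from the output of (6) has expected loss

$$g_x(P)+\sum_Sx_SW_S\,\mathbb E_{\nu_S}\ell(\hat z,z_S). \tag{7}$$

So $V(P)$ is the minimum of $g_x(P)$ over the vertices of $\Pi$. Call $P$ *regular* if it has full support and the minimizing vertex is unique.

**Lemma 12.** *The regular priors form an open set of full measure, on which $V$ is real-analytic. At a regular prior, all optimal binnings have the same partition. This partition is locally constant, and its bins $S$ have the pairwise distinct values $z_S(P)$.*

*Proof.* Each $g_x$ is real-analytic and homogeneous of degree one on the positive orthant. This gives openness and the analyticity of $V$. If $g_x=g_{x'}$ on a positive-measure subset of $\Delta$, then they agree on the whole orthant. For full measure, it suffices to deduce that $x=x'$.

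The second derivative in a direction $h$ is

$$\partial_h^2g_S=-\varphi''(z_S)\,W_S\,(\partial_hz_S)^2=-\varphi''(z_S)\,\frac{\big(N_S(h)W_S-W_S(h)N_S\big)^2}{W_S^3}. \tag{8}$$

Take $h$ to be the all-ones vector, so that $W_S(h)>0$. Since $\varphi''(z_S)$ is $1$ or $W_S/N_S$, expression (8) is a rational function on $\mathbb R^k$.

The linear forms $N_S$ and $W_S$ are not proportional. So (8) has a pole of order at least two along $\{W_S=0\}$. For $T\ne S$, the forms $W_T$ and $W_S$ are not proportional either, so $\partial_h^2g_T$ has at most a simple pole there. The functions (8) are therefore linearly independent, and $x=x'$.

Now let $P$ be regular. An optimal binning has $d\ge2$ bins, because $V(P)<V_0(P)$. It corresponds to the point of $\Pi$ with weight $1/(e^\varepsilon+d-1)$ on each bin. By (7), this point is the unique minimizer, and the bin values are $z_S(P)$. The minimizer is locally constant by continuity.

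Finally, suppose two bins $S,T$ had the same value. We have $\omega_S+\omega_T=\omega_{S\cup T}+\omega_\emptyset$, where $\omega_{\mathcal Y}$ means $e^\varepsilon\omega_\emptyset$. This would represent the same randomizer by a second point of $\Pi$, contradicting uniqueness. ∎

**Lemma 13.** *If $k\ge3$, the merging priors have positive measure.*

*Proof.* Let $P$ be supported on exactly two labels. On these labels, $k$-ary randomized response acts as binary randomized response with probability $\theta=(e^\varepsilon+1)/(e^\varepsilon+k-1)<1$. Otherwise its output is independent of the input. So every binning with $k$ bins has loss at least $\theta V(P)+(1-\theta)V_0(P)>V(P)$. Loss vectors are bounded, so the gap persists on a neighborhood of $P$. ∎

### C.2 Rigidity Along Segments

Fix a regular prior $P_0$ and distinct labels $a,b$. We require either that they share a bin of $P_0$, or that $a=\max\mathcal Y$ and $b=\min\mathcal Y$. Put $P_u=P_0+u(e_a-e_b)$. In both cases, every bin $S$ satisfies

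$$\frac{dz_S}{du}=\frac{\omega_S(a)(a-z_S)-\omega_S(b)(b-z_S)}{W_S}\ne0.$$

Let $Z_u$ be the set of optimal bin values for $P_u$. By Lemma 12 and (8), we can choose a compact interval $J$ around $0$ on which all $P_u$ are regular with the same partition, and

$$\operatorname{dist}(Z_u,Z_{u'})\ge c|u-u'|,\qquad\frac{d^2}{du^2}V(P_u)\le-c. \tag{9}$$

Here $\operatorname{dist}$ is the least distance between points of the two sets. We call $(P_u)_{u\in J}$ a *segment*. It is *inner* if $a,b$ share a bin. Below, $c$ and $C$ denote positive constants that may depend on the segment.

We use two facts from measure theory.

- By Fubini's theorem and Lemma 12, every positive-measure set of priors meets some segment in positive length. If the priors are merging, the segment can be taken to be inner.
- By Steinhaus's theorem, a set of positive length contains two points at distance exactly $t$, for every small enough $t>0$.

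**Lemma 14.** *Let $K$ be an $(\varepsilon,\delta)$-DP channel from $\mathcal Y$ to any measurable space. Let $\hat z\in I$ be a function of its output, with expected loss $V(P_u)+\xi$ under $P_u$, where $u\in J$. Then*

$$\mathbb E\operatorname{dist}(\hat z,Z_u)^2\le C(\xi+C_0\delta).$$

*On an inner segment, the same bound holds for $\mathrm{TV}(K(a),K(b))$. If $\delta=0$, the loss vector of $\hat z$ is within $C\sqrt\xi$ of that of the optimal binning.*

*Proof.* First let $\delta=0$, and use (6). Write $x=(1-\beta)x^*+\beta x'$, where $x^*$ is the optimal vertex and $x'$ is a convex combination of the other vertices. By compactness, those vertices are suboptimal by a fixed amount on $J$. So (7) gives

$$\xi\ge c\beta+c\sum_Sx_S\,\mathbb E_{\nu_S}(\hat z-z_S)^2.$$

The sets $S$ that are not bins have total weight at most $\beta$, and $1\le W_S\le e^\varepsilon$. This proves the first claim. On an inner segment, $\omega_S(a)=\omega_S(b)$ for every bin, so $\mathrm{TV}(K(a),K(b))\le e^\varepsilon\beta$.

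Since $\ell$ is Lipschitz on $I$, the loss vectors differ by at most $C\beta+C\sum_Sx_S\mathbb E_{\nu_S}|\hat z-z_S|$. By Cauchy–Schwarz, this is $O(\sqrt\xi)$.

For $\delta>0$, we use a standard truncation. Replace each density $f_y$ by $\min(f_y,e^\varepsilon f_{\min})$, which removes mass $\delta_y\le k\delta$. Give a new output symbol mass $\delta_y+k\delta/(e^\varepsilon-1)$ and an arbitrary prediction. Then divide by the common total $1+k\delta/(e^\varepsilon-1)$. The resulting channel is $\varepsilon$-DP and within $O(\delta)$ of $K$ in TV. Apply the first case to it. ∎

## D Proofs of the Remaining Theorems

Fix a segment and an $(\varepsilon,\delta)$-DP map $M_n$. Let $\mu_u$ be its output law under $P_u^n$. Define

$$R_n(u)=\mathrm{Reg}_n(P_u)+C_0\delta,$$

$$s(u)=\mathbb E_{\mathbf y\sim P_u^n}\,\frac1n\sum_i\mathrm{TV}\big(M_n(\mathbf y^{i\to a}),M_n(\mathbf y^{i\to b})\big),$$

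where $\mathbf y^{i\to a}$ is $\mathbf y$ with its $i$th label replaced by $a$.

**Lemma 15.** *For $u,u'\in J$, the following hold with constants independent of $n$ and $M_n$.*

1. *On an inner segment, $s(u)\le CR_n(u)$.*
2. *$\mathrm{TV}(\mu_u,\mu_{u'})\le n\,\big|\int_u^{u'}s\big|$.*
3. *If $r>0$, $R_n(u),R_n(u')\le r$ and $|u-u'|\ge C_1\sqrt r$, then $\mathrm{TV}(\mu_u,\mu_{u'})\ge1/2$.*
4. *$s(u)\le e^{Cn(u-u')^2}s(u')^{9/10}$.*

*Proof.* Fix $i$ and all labels except $y_i$. Apply Lemma 14 to the channel from $y_i$ to the *entire* output, with $\hat z=\hat y_i$. Averaging over $i$ and the other labels gives item 1.

The same averaging shows that a uniformly random output coordinate has mean squared distance at most $CR_n(u)$ from $Z_u$. In item 3, Markov's inequality places that coordinate within $2\sqrt{Cr}$ of $Z_u$ with probability at least $3/4$ under $\mu_u$. The same holds for $u'$. By (9), the two neighborhoods are disjoint if $C_1$ is large enough. This proves item 3.

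For item 2, the product rule gives, for any event $E$,

$$\frac d{du}\mu_u(E)=\sum_i\mathbb E\Big[\Pr[M_n(\mathbf y^{i\to a})\in E]-\Pr[M_n(\mathbf y^{i\to b})\in E]\Big].$$

Its absolute value is at most $ns(u)$.

For item 4, let $L=dP_u/dP_{u'}$. Under $P_{u'}$ it has mean one, and $|L-1|\le C|u-u'|$. So $\mathbb EL^{10}\le1+C(u-u')^2$. Now $s(u)$ is the expectation of a fixed $[0,1]$-valued function of $\mathbf y$. Change measure to $P_{u'}^n$ and apply Hölder's inequality with exponents $10$ and $10/9$. ∎

### D.1 Proof of Theorem 9

Work on an inner segment, with $\delta=1/n$.

**Stage I: Bad priors at one sample size.**

**Lemma 16.** *There is $c_1>0$ such that the following holds for all large $n$ and all $r\in[(\ln n)/n,\ n^{-0.9}]$. Every subinterval of $J$ of length $w=3C_1\sqrt r$ contains an interval of length $h=c_1\sqrt{(\ln n)/n}$ on which $R_n>r$.*

*Proof.* Choose $c_1\le C_1$ so that $Cc_1^2\le0.01$, with $C$ as in Lemma 15(4). Then $h\le w/3$. If $R_n>r$ throughout the first or the last third of the subinterval, we are done.

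Otherwise, each of these thirds contains a point where $R_n\le r$. By Lemma 15(2) and (3), some $u^*$ between the two points satisfies

$$s(u^*)\ge\frac1{2nw}\ge cn^{-0.55}.$$

For $u\in J$ with $|u-u^*|\le h$, Lemma 15(4) gives $s(u)\ge(cn^{-0.56})^{10/9}\ge n^{-0.7}$ once $n$ is large. By Lemma 15(1), $R_n(u)\ge n^{-0.7}/C>r$. At least one of $[u^*-h,u^*]$ and $[u^*,u^*+h]$ lies in the subinterval. ∎

**Stage II: Almost every prior is bad infinitely often.** Fix a positive integer $N$. It suffices to show that

$$G=\{u\in J:\ \mathrm{Reg}_n(P_u)\le Nr_n\text{ for all }n\ge N\}$$

has length zero. Put $r'_n=\max(2Nr_n,(\ln n)/n)$. For large $n$, we have $R_n\le r'_n$ on $G$.

Let $w_j,h_j$ be the lengths in Lemma 16 for $n=2^j$ and $r=r'_n$, and set $t_j=h_j/w_j$. Then $t_j=\Theta(\min(1,\rho_j/\sqrt{r_{2^j}}))$, so $\sum_jt_j=\infty$ by (4). Discard the indices with $r'_n>n^{-0.9}$. They have $t_j=O(\sqrt j\,2^{-j/20})$, so the remaining sum still diverges.

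Fix any interval $H\subseteq J$. For each large remaining $j$, pack $\lfloor|H|/w_j\rfloor$ disjoint blocks of length $w_j$ into $H$. Choose an interval from Lemma 16 in each block, and let $E_j$ be their union. Then $E_j$ is disjoint from $G$. For a uniform point of $H$,

$$t_j/2\le\Pr[E_j]\le t_j.$$

An interval of length $h_i$ meets at most $h_i/w_j+2$ blocks of level $j$. So, for $i<j$,

$$\Pr[E_i\cap E_j]\le\frac1{w_i}\Big(\frac{h_i}{w_j}+2\Big)h_j=t_it_j+2t_i\frac{h_j}{h_i}.$$

Also $\sum_{j>i}h_j/h_i=O(1)$, uniformly in $i$.

Over any finite set of these indices, let $X=\sum_j\mathbb 1_{E_j}$ and $T=\sum_jt_j$. By Cauchy–Schwarz,

$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{T^2/4}{T^2+O(T)}.$$

Letting $T\to\infty$ gives $|G\cap H|\le\frac34|H|$ for every interval $H$. By the Lebesgue density theorem, $|G|=0$. ∎

### D.2 Proof of Theorem 10

Let $K$ be the chosen local randomizer. Let $\Gamma_n(P)=\mathbb E\langle v_K,P\rangle-V(P)$ be its excess loss on a fresh label. For any fixed vector $v$,

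$$\mathrm{Reg}_n(P)-\Gamma_n(P)=\mathbb E\langle v_K-v,\hat P-P\rangle. \tag{10}$$

With $v=0$, this is $O(n^{-1/2})$. Privacy and Bayes' rule also give $\|\mathbb E[\hat P\mid K]-P\|_1\le e^{\varepsilon_1}-1$. So (10) is $O(\varepsilon_1)$ as well, uniformly in $P$. At a regular prior, take $v$ to be the optimal loss vector. Lemma 14 then improves the bound to $O(\varepsilon_1\sqrt{\Gamma_n(P)})$.

**Claim 17.** *At a regular prior, $\Gamma_n(P)\ge V_{\varepsilon-\varepsilon_1}(P)-V(P)\ge c\,\varepsilon_1$.*

*Proof.* The first inequality holds by definition. Put $\alpha=\varepsilon-\varepsilon_1$ and $g=(V_0(P)-V(P))/2>0$. If $V_\alpha(P)\ge V(P)+g$, we are done.

Otherwise $\alpha>0$. Take a binning with $d$ bins that is optimal at budget $\alpha$. Its randomizer draws the true bin with probability $\theta(\alpha)=(e^\alpha-1)/(e^\alpha+d-1)$, and a uniform bin otherwise. A uniform bin has loss at least $V_0(P)$, while the mixture has loss below $V_0(P)-g$. So the true bin is better than a uniform bin by at least $g$.

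Raising the budget to $\varepsilon$ therefore lowers the loss by at least $g(\theta(\varepsilon)-\theta(\alpha))$. This is at least $c\varepsilon_1$, since $\theta'$ is bounded below on $[0,\varepsilon]$ for $d\le k$. ∎

**Lower bound.** Suppose $\mathrm{Reg}_n=o(n^{-2/3})$ on a positive-length subset of a segment. At each prior in that subset, (10) first gives $\Gamma_n\to0$. With Claim 17, it then gives $|\mathrm{Reg}_n-\Gamma_n|=O(\Gamma_n^{3/2})$. Hence both $\Gamma_n$ and $\varepsilon_1$ are $o(n^{-2/3})$.

Fix $\kappa>0$. For some $N$, the set where $\Gamma_n\le\kappa n^{-2/3}$ for all $n\ge N$ has positive length. For large $n$, it contains points $u,u'$ at distance $t=n^{-1/3}$.

Switching the law of one label between $P_u$ and $P_{u'}$ multiplies the probability of any event about $K$ by at most $1+t(e^{\varepsilon_1}-1)$. Since $nt\varepsilon_1\to0$, the laws of $K$ under the two priors are eventually within a factor of $2$. The excess loss of each $K$ is non-negative, so

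$$\begin{aligned}3\kappa n^{-2/3}&\ge\Gamma_n(P_u)+2\Gamma_n(P_{u'})\\&\ge\mathbb E_u\langle v_K,P_u+P_{u'}\rangle-V(P_u)-V(P_{u'})\\&\ge2V(P_{(u+u')/2})-V(P_u)-V(P_{u'})\ \ge\ cn^{-2/3}.\end{aligned}$$

The last step uses (9). This is a contradiction for small $\kappa$.

**Upper bound.** The algorithm of Ghazi et al. adds $\mathrm{Lap}(2/\varepsilon_1)$ noise to the label counts, clips at zero, and normalizes. The resulting prior $P'$ satisfies $\|P'-\hat P\|_1\le2\|\text{noise}\|_1/n$. For $\varepsilon_1=n^{-2/3}$, it follows that $\mathbb E\|P'-P\|^2=O(n^{-2/3})$. The chosen randomizer is optimal for $P'$ at budget $\varepsilon-\varepsilon_1$, so its loss under $P'$ is at most $V(P')+O(\varepsilon_1)$.

Near a regular prior, $V$ has bounded second derivatives. Apply (3) when $P'$ is within a small fixed distance of $P$, and Markov's inequality otherwise. This gives $\Gamma_n=O(n^{-2/3})$ uniformly on a neighborhood. By (10), the regret obeys the same bound. ∎

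### D.3 Proof of Theorem 11

Work on an inner segment, with $\delta=0$. Items 1–3 of Lemma 15 give

$$R_n(u),R_n(u')\le r\ \text{ and }\ |u-u'|=C_1\sqrt r>0\quad\Longrightarrow\quad\sup_JR_n\ge\frac c{n\sqrt r}. \tag{11}$$

For (a), choose the segment inside $U$, and take any $r>\sup_JR_n$. Either $C_1\sqrt r>|J|$, or (11) gives $r^{3/2}\ge c/n$. In both cases $r=\Omega(n^{-2/3})$. Theorem 10 supplies the upper bound.

For (b), choose an inner segment and an integer $N$ such that the set where $R_n\le Nr_n$ for all $n\ge N$ has positive length. For large $n$, it contains two points at distance $C_1\sqrt{Nr_n}$. Apply (11). ∎

### D.4 Proof of Theorem 8(b)

**Upper bound.** We post-process only when the released binning consists of singletons. From the bin counts, form the usual unbiased estimate of $P$ for $k$-ary randomized response at budget $\varepsilon$. Project it onto $\Delta$ to obtain $\tilde P$, and return $\hat y_i=z_{S_i}(\tilde P)$.

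For almost every $P$, it suffices to analyze the ideal run of Appendix B.1, at a cost of $O(1/n)$. By Lemma 12, that run eventually uses the optimal partition of $P$. If $P$ is merging, the post-processing leaves it unchanged.

Otherwise, $\mathbb E\|\tilde P-P\|^2=O(1/n)$ and $\mathbb E[y_i\mid S_1,\dots,S_n]=z_{S_i}(P)$. Each $z_S$ is Lipschitz on $\Delta$. By (5), the regret of the ideal run is

$$\frac1n\sum_i\mathbb E\,\ell\big(z_{S_i}(\tilde P),z_{S_i}(P)\big)=O(1/n).$$

**Lower bound.** Suppose the regret is $o(1/n)$ on a positive-length subset of a segment, and fix $\kappa>0$. As in Appendix D.2, for large $n$ there are points $u,u'$ at distance $C_1\sqrt{\kappa/n}$ whose regrets are both at most $\kappa/n$. Lemma 15(3), data processing and Pinsker's inequality give

$$\tfrac12\le\mathrm{TV}(\mu_u,\mu_{u'})\le\mathrm{TV}(P_u^n,P_{u'}^n)\le C\sqrt\kappa.$$

This is a contradiction for small $\kappa$. ∎
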